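\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dd}{\mathrm{d}}

\title[A Short Proof for Normalized Estimation Laws]
{A Short Convergence Proof for\\ Normalized Parameter Estimation Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we simplify the proof of the main theorem of Boveiri, Mohajerin Esfahani, and Khosravi on normalized parameter estimation laws. The setting is a nonlinear system with a locally bounded regressor and an exponential control Lyapunov function (CLF). The estimate is assumed to stay in the set where the CLF is valid, and adaptation is off when the state $x$ is zero. The state, the estimate, and the adaptation gain are then bounded, and solutions defined for all time satisfy $\|x\|_2^{2/r}\in\mathcal L_1$ and $x(t)\to0$. Our proof multiplies one differential inequality by two different factors and integrates. It needs neither Barbalat's lemma, nor a bound on the input, nor the vanishing degree of the regressor, and it therefore covers every exponent $r\ge1$. Examples show that the hypotheses imply neither global existence nor boundedness of the input or of the auxiliary variable that sets the gain.
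\end{abstract}

\maketitle

\section{Introduction}

Adaptive control seeks to regulate a system whose parameters are being estimated at the same time. Without persistent excitation, the usual analysis has two stages. A Lyapunov function gives boundedness and square integrability of the state, and Barbalat's lemma turns integrability into convergence \cite{KKK}.

Boveiri, Mohajerin Esfahani, and Khosravi \cite{BMK} improve the first stage by multiplying the estimation law by $V^{1/r-1}$, where $V$ is a control Lyapunov function (CLF) and $r\ge 1$. Their main result \cite[Theorem~3]{BMK} gives boundedness, convergence of the state, and $\|x\|_2^{2/r}\in\mathcal L_1$. For $r>1$ the new factor is singular at the origin, which complicates the second stage. To bound $\dot V$, they require $r$ to be at most the \emph{vanishing degree} of the regressor. Arbitrary $r$ is then reached through a separate Taylor expansion argument, for $C^2$ regressors that vanish at the origin \cite[Theorem~4]{BMK}.

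\textbf{Related works.} The only earlier proof of the theorem that we know is the one in \cite{BMK}. Our argument draws on the following lines of work.

(i) \textbf{Lyapunov functions with a dynamic gain.} Lopez and Slotine \cite{LS1} handle unmatched uncertainty by adjusting the adaptation gain online. Their law and Lyapunov function are the case $r=1$ of those in \cite{BMK}. We keep this Lyapunov function, and the cancellation in its derivative belongs to \cite{LS1,BMK}. That the variable setting the gain may become large is noted, for a related law, in \cite{LS2}.

(ii) \textbf{Direct substitutes for Barbalat's lemma.} Tao \cite{Tao} proves directly that a square integrable function with bounded derivative tends to zero. We borrow the underlying device, which is to differentiate a power of the signal so that the derivative is controlled by an integrable function. It also appears in the proof of \cite[Lemma~6]{FW}.

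(iii) \textbf{One-sided conditions.} Karafyllis and Chaillet \cite[Proposition~2 and Lemma~3]{KC} show that, for nonnegative signals, an upper bound on the derivative can replace uniform continuity. Our estimate is one-sided as well, but we do not need their lemma.

\textbf{Contributions.} We reprove the main theorem of \cite{BMK} as Theorem~\ref{thm:main}. We make explicit the conventions on which it rests: the regressor is locally bounded, the estimate stays in the set where the CLF is valid, adaptation is off at $x=0$, and limits refer to solutions defined for all time.

(i) \textbf{One inequality, two multipliers.} The CLF condition gives an upper bound on $\dot V$. Multiplied by the normalized gain, this bound is the Lyapunov inequality. Multiplied by $V$, it reads $V\dot V\le KV^{1/r}$. The singular factor has become exactly the function that the Lyapunov inequality makes integrable, so convergence follows by integration.

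(ii) \textbf{No vanishing degree.} The proof never examines how the regressor behaves near the origin. It holds for all $r\ge1$, so neither the vanishing degree nor the theorem that computes it is needed.

(iii) \textbf{Scope of the statement.} The signals we bound are those bounded in the proof in \cite{BMK}: the state, the estimate, the gain, and the CLF. We show that the words ``all closed-loop signals'' in the original statement cannot be taken to include arbitrary inputs or the variable that sets the gain, and that global existence can fail.

\textbf{Structure of the paper.} Section~\ref{sec:moti} shows the idea on a scalar system. The theorem is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}; these two sections can be read on their own. Section~\ref{sec:ex} contains examples that delimit the statement, and Section~\ref{sec:con} concludes.

\textbf{Notation.} We write $\|\cdot\|_2$ for the Euclidean norm and $\mathcal L_1$ for the integrable functions on $[0,\infty)$. The row vectors $V_x$ and $V_\theta$ are the partial derivatives of $V$ in its first and second arguments. The estimation error is $\tilde\theta=\hat\theta-\theta$. Relations involving time derivatives hold almost everywhere.

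\section{A Motivating Example}\label{sec:moti}

Consider a scalar system with an unknown constant disturbance, together with its normalized estimation law,
\begin{equation}\label{eq:scalar}
\dot x=\theta+u,\qquad \dot{\hat\theta}=\sign(x)\,|x|^{2/r-1}.
\end{equation}
Any input with $x(\hat\theta+u)\le-x^2$ gives
\begin{equation}\label{eq:scalar.ineq}
x\dot x\le-x^2-x\tilde\theta .
\end{equation}
This is a special case of Theorem~\ref{thm:main}, and we leave the instants at which $x=0$ to Section~\ref{sec:proof}.

\subsection{The standard argument}
Multiplying \eqref{eq:scalar.ineq} by $|x|^{2/r-2}$ gives
\[
\frac{\dd}{\dd t}\Big(\frac r2|x|^{2/r}+\frac12\tilde\theta^2\Big)\le-|x|^{2/r}.
\]
Thus $x$ and $\tilde\theta$ are bounded and $|x|^{2/r}\in\mathcal L_1$. One would now like to bound $|x\dot x|$ and apply Barbalat's lemma. However, \eqref{eq:scalar.ineq} gives no lower bound on $x\dot x$.

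\subsection{A second multiplier}
Multiply \eqref{eq:scalar.ineq} by $x^2$ instead. Since $x$ and $\tilde\theta$ are bounded, there is a constant $K$ with
\[
\frac{\dd}{\dd t}\,\frac{x^4}{4}\le|\tilde\theta|\,|x|^3\le K|x|^{2/r}.
\]
After time $s$, therefore, $x^4$ can rise by at most $4K\int_s^\infty|x|^{2/r}\dd t$, which tends to zero with growing $s$. Integrability also forces $|x|$ to be arbitrarily small at arbitrarily late times. Hence $x(t)\to0$.

\section{Convergence of Normalized Parameter Estimation Laws}\label{sec:main}

We now turn to the general system of \cite{BMK},
\begin{equation}\label{eq:sys}
\dot x=f(x)+\Delta(x)^\top\theta+B(x)u,
\end{equation}
with state $x\in\R^n$, input $u\in\R^m$, and unknown constant $\theta\in\Theta\subseteq\R^p$. The regressor $\Delta:\R^n\to\R^{p\times n}$ is locally bounded, for instance continuous. No regularity is required of $f$ or $B$.

\begin{definition}[Control Lyapunov function]\label{def:clf}
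A function $V\in C^1(\R^n\times\R^p)$ is an \emph{exponential CLF} for \eqref{eq:sys}, with constants $c_1,c_2,\lambda>0$, if for all $x\in\R^n$ and $a\in\Theta$
\begin{equation}\label{eq:quad}
c_1\|x\|_2^2\le V(x,a)\le c_2\|x\|_2^2
\end{equation}
and $\inf_u V_x(x,a)\big(f(x)+\Delta(x)^\top a+B(x)u\big)\le-\lambda V(x,a)$.
\end{definition}

From now on, $V$, $V_x$, and $V_\theta$ are evaluated at $(x,\hat\theta)$, and $f$, $\Delta$, and $B$ at $x$.

\textbf{CLF-based controllers.} The input may be any signal for which
\begin{equation}\label{eq:ctrl}
V_x\big(f+\Delta^\top\hat\theta+Bu\big)\le-\lambda V .
\end{equation}

\textbf{Parameter estimation law.} Fix $\varepsilon>0$, a symmetric positive definite $\Gamma\in\R^{p\times p}$, and $\omega\in C^1(\R)$ with $\omega'>0$ and $\omega_0:=\inf\omega>0$. The law of \cite{BMK} is
\begin{subequations}\label{eq:law}
\begin{align}
\dot{\hat\theta}&=\omega(\rho)\,V^{1/r-1}\,\Gamma\Delta V_x^\top,\label{eq:law.a}\\
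\dot\rho&=-\frac{\omega(\rho)\,V^{1/r-1}}{\omega'(\rho)\,(rV^{1/r}+\varepsilon)}\,V_\theta\dot{\hat\theta}.\label{eq:law.b}
\end{align}
\end{subequations}
At $x=0$, where these formulas are undefined for $r>1$, both right-hand sides are taken to be zero.

\begin{definition}[Closed-loop solution]\label{def:sol}
A \emph{closed-loop solution} on $[0,T)$, $0<T\le\infty$, is a locally absolutely continuous map $(x,\hat\theta,\rho):[0,T)\to\R^n\times\Theta\times\R$ that satisfies \eqref{eq:sys}, \eqref{eq:ctrl}, and \eqref{eq:law} almost everywhere, for some input $u$.
\end{definition}

\begin{theorem}[Normalized parameter estimation law]\label{thm:main}
Let $\Delta$ be locally bounded, let $V$ be an exponential CLF for \eqref{eq:sys}, let $\varepsilon,\Gamma,\omega$ be as above, and let $r\ge1$. Every closed-loop solution on $[0,T)$ has the following properties.
\begin{enumerate}
\item The signals $x$, $\hat\theta$, $\omega(\rho)$, and $V$ are bounded. If $T=\infty$, then $\lim_{t\to\infty}x(t)=0$.
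\item $\int_0^T\|x(t)\|_2^{2/r}\,\dd t<\infty$. In particular, $\|x\|_2^{2/r}\in\mathcal L_1$ if $T=\infty$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}.

\begin{remark}[Relation to the original statement]
The conditions that $\Delta$ is locally bounded, that $\hat\theta(t)\in\Theta$, and that $T=\infty$ are not written in \cite[Theorem~3]{BMK}, but its proof uses all three. It bounds $\dot V$ from bounds on the signals, applies \eqref{eq:quad} at $\hat\theta(t)$, and integrates over $[0,\infty)$. The second condition is automatic when $\Theta=\R^p$.

The four signals in item (1) are the ones bounded in that proof. Every locally bounded function of them is bounded too, including the input when it is a locally bounded feedback $u(x,\hat\theta)$. Read as a claim about an arbitrary input, about $\rho$, or about global existence, the original statement is false; see Examples~\ref{ex:u} and~\ref{ex:rho}.
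\end{remark}

\begin{remark}[Vanishing degree]
The original theorem also assumes $r\le vd(\Delta,V)$. Here $vd(\Delta,V)$ is the supremum of those $r>0$ for which $\|V^{1/r-1}V_x\Delta^\top\|_\infty$ has a finite limit as $x\to0$, for each parameter in $\Theta$. For $r<vd(\Delta,V)$ this limit is zero, in agreement with our convention at $x=0$. For $r>vd(\Delta,V)$ the update rate may be unbounded near the origin. This matters for implementation, but not for Theorem~\ref{thm:main}.
\end{remark}

\section{Technical Proof}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:sys} and \eqref{eq:ctrl},
\begin{equation}\label{eq:key}
\dot V+\tilde\theta^\top\Delta V_x^\top-V_\theta\dot{\hat\theta}\le-\lambda V .
\end{equation}
Put $w=\omega(\rho)$ and $Q=w\,(rV^{1/r}+\varepsilon)+\frac12\tilde\theta^\top\Gamma^{-1}\tilde\theta$.

\medskip
\textbf{Boundedness and integrability.} Where $x\ne0$, multiply \eqref{eq:key} by $wV^{1/r-1}$. By \eqref{eq:law}, the result is, term by term,
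\[
wV^{1/r-1}\dot V+\tilde\theta^\top\Gamma^{-1}\dot{\hat\theta}+(rV^{1/r}+\varepsilon)\,\dot w\le-\lambda wV^{1/r}.
\]
The left-hand side is $\dot Q$. Integration, justified below if $x$ has zeros, gives
\begin{equation}\label{eq:energy}
Q(t)+\lambda\int_0^t wV^{1/r}\,\dd\tau\le Q(0),\qquad 0\le t<T.
\end{equation}
Since $\varepsilon>0$, $w\ge\omega_0>0$, and $V\ge c_1\|x\|_2^2$, this bounds $w$, $\hat\theta$, $V$, and $x$. It also shows that $V^{1/r}$, and hence $\|x\|_2^{2/r}$, is integrable on $[0,T)$.

\medskip
\textbf{Convergence.} Let $T=\infty$. Multiply \eqref{eq:key} by $V$, drop $-\lambda V^2$, and insert \eqref{eq:law.a}:
\[
V\dot V\le V^{1/r}\,\big(wV_\theta\Gamma-V^{1-1/r}\tilde\theta^\top\big)\Delta V_x^\top\le KV^{1/r}.
\]
A constant $K\ge0$ exists because $x$, $\hat\theta$, and $w$ are bounded and $r\ge1$. Where $x=0$, all three expressions vanish. Integrating from any time $s$, we obtain
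\[
\limsup_{t\to\infty}V(t)^2\le V(s)^2+2K\int_s^\infty V^{1/r}\,\dd\tau .
\]
As $V^{1/r}\in\mathcal L_1$, the right-hand side tends to zero along a sequence $s\to\infty$. Hence $V\to0$, and so $x\to0$.

\medskip
\textbf{Zeros of $x$.} It remains to check \eqref{eq:energy} when $x$ has zeros, since the chain rule for $V^{1/r}$ is unavailable there. Write the left-hand side of \eqref{eq:energy} as $h+A$, where $h=rwV^{1/r}$. The function $A$ is locally absolutely continuous, and so is $\max(h,\delta)$ for each $\delta>0$. We showed that $\dot h\le-\dot A$ where $h>0$, so
\[
\max(h(t),\delta)-\max(h(0),\delta)\le-\int_0^t\dot A\,\mathbf 1_{\{h>\delta\}}\,\dd\tau .
\]
Where $h=0$, adaptation is off and $\dot A=0$. Letting $\delta\downarrow0$, dominated convergence gives $h(t)-h(0)\le A(0)-A(t)$, which is \eqref{eq:energy}.
\end{proof}

\begin{remark}[Comparison with the original proof]
The first step is the Lyapunov computation of \cite{BMK,LS1}, arranged as a single multiplication. The second replaces the vanishing degree, the two-sided bound on $\dot V$, uniform continuity, and Barbalat's lemma. The last paragraph is not a cost of this change: the proof in \cite{BMK} performs the same integration without discussing zeros of $x$.
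\end{remark}

\section{Examples}\label{sec:ex}

The first two examples satisfy every hypothesis of \cite[Theorem~3]{BMK}, with infinite vanishing degree. They show that the restrictions in item (1) of Theorem~\ref{thm:main} are necessary. The third shows that the range $r>vd(\Delta,V)$ is not vacuous. Throughout, $n=m=p=1$, $\Theta=\R$, and $\lambda=2$.

\begin{example}[Unbounded input]\label{ex:u}
Take $\dot x=u$, $\Delta=0$, $V=x^2$, and $x(0)=1$. Let $b\ge0$ be continuous and integrable, with $b(j)=e^{3j}$ for $j=1,2,\dots$. The input $u=-(1+b(t))x$ satisfies \eqref{eq:ctrl}, and $x(t)\ge ce^{-t}$ with $c=\exp(-\int_0^\infty b\,\dd t)>0$. Consequently $|u(j)|\ge ce^{2j}$ and $|\dot V(j)|\ge2c^2e^{j}$. So the input can be unbounded, and the two-sided bound on $\dot V$ used in \cite{BMK} is not available for every admissible input.
\end{example}

\begin{example}[Escape of $\rho$]\label{ex:rho}
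Take $\dot x=\theta x+u$ with $\theta=0$, and let $V=P(\hat\theta)x^2$ with $P=2+\tanh$. The feedback $u=-(1+\hat\theta)x$ satisfies \eqref{eq:ctrl}. With $r=\Gamma=\varepsilon=1$ and $w=\omega(\rho)$, the closed loop reads
\[
\dot x=-(1+\hat\theta)x,\qquad \dot{\hat\theta}=2wV,\qquad
\dot w=-w\,\frac{x^2}{V+1}\,P'(\hat\theta)\,\dot{\hat\theta}.
\]
These equations do not involve the function $\omega$, so we may solve them first and choose $\omega$ afterwards. Start from $(x,\hat\theta,w)=(1,0,1)$. By uniqueness $x$ and $w$ stay positive, so $\hat\theta$ increases and $w$ strictly decreases. Then $x\le e^{-t}$ and $\dot{\hat\theta}\le6e^{-2t}$, and the solution exists for all time. Moreover, $\frac{\dd}{\dd t}\log w\ge-\frac{\dd}{\dd t}P(\hat\theta)$, so $w$ has a limit $w(\infty)\ge e^{-1}$.

Now fix $T\in(0,\infty]$ and choose the admissible function $\omega(\rho)=w(T)+e^\rho$. Then $\rho(t)=\log\big(w(t)-w(T)\big)$ solves \eqref{eq:law.b} on $[0,T)$ and tends to $-\infty$ as $t\to T$. For $T=\infty$ this is a global solution with unbounded $\rho$. For $T<\infty$ it is a solution that cannot be continued.
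\end{example}

\begin{example}[Beyond the vanishing degree]\label{ex:beyond}
System \eqref{eq:scalar} corresponds to $V=x^2$, $\Delta=1$, and a constant $\rho$ with $\Gamma\omega(\rho)=\frac12$. Its vanishing degree is $2$. Let $r>2$ and $u=-\hat\theta-x$, so that $\dot x=-x-\tilde\theta$. We check that every initial condition admits a global solution.

The point $(x,\tilde\theta)=(0,0)$ is an equilibrium, and the vector field is smooth where $x\neq0$. Near a point with $x=0$ and $\tilde\theta\ne0$, use $x$ as the independent variable:
\[
\frac{\dd\tilde\theta}{\dd x}=-\frac{\sign(x)|x|^{2/r-1}}{x+\tilde\theta}.
\]
The singularity is integrable, so Carath\'eodory's existence theorem gives a solution crossing $x=0$ at nonzero speed. Along a nonzero solution built from these pieces, $E=\frac r2|x|^{2/r}+\frac12\tilde\theta^2$ satisfies $-\frac2rE\le\dot E\le0$. At a finite endpoint, $E$ therefore has a positive limit, and $x$ has a limit because $\dot x$ is bounded. Thus $|\tilde\theta|$ converges, and by continuity so does $\tilde\theta$. The limit point differs from $(0,0)$, so the solution continues. Theorem~\ref{thm:main} now gives $x(t)\to0$ and $|x|^{2/r}\in\mathcal L_1$.
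\end{example}

\section{Conclusions and Future Directions}\label{sec:con}

For closed-loop solutions in the sense of Definition~\ref{def:sol}, the guarantees of normalized estimation laws follow from the single inequality \eqref{eq:key}. One multiplier gives boundedness and integrability. A second gives convergence of global solutions, for every $r\ge1$ and every locally bounded regressor.

Example~\ref{ex:rho} shows that global existence is a separate question when the CLF depends on the parameter. It would be useful to have conditions on $\omega$, $\Gamma$, and $\varepsilon$ that rule out the escape of $\rho$ for a prescribed set of initial conditions.

\end{document}
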